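\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\AC}{\mathcal{AC}}
\newcommand{\ACU}{\mathcal{ACU}}
\newcommand{\nf}{\mathrm{nf}}
\newcommand{\sm}{\mathrm{sm}}
\newcommand{\unif}{\mathrel{{}_?{\approx}_?}}
\newcommand{\fg}{\mathsf{g}}
\newcommand{\fs}{\mathsf{s}}
\newcommand{\fd}{\mathsf{d}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\fh}{\mathsf{h}}
\newcommand{\fr}{\mathsf{r}}
\newcommand{\fk}{\mathsf{k}}
\newcommand{\cons}{\mathbin{:}}
\newcommand{\any}{\ast}
\newcommand{\tup}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}

\title{Hullot's Criterion Modulo Axioms:\\
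Undecidable Unification with Trivial Right-Hand Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Basic closed narrowing decides unification for a convergent closed nominal
rewrite system if it terminates on the right-hand sides of the rules. This is
Hullot's criterion. Modulo equational axioms, basic narrowing is known to be
incomplete. We show that no other procedure can take its place. We give five
instances of the exclusive-or rules that are convergent and coherent modulo
associativity and commutativity ($\AC$), have only variables and $0$ as
right-hand sides, and have an undecidable unification problem. The rules cancel
two equal summands when these match one of finitely many terms, called guards.
For convergent systems of this form the example is sharp: if no guard repeats a
variable that is an argument of $+$, then unifiability reduces to
$\AC$-unifiability, and is in NP for first-order problems. Even then, minimal
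complete sets of unifiers need not exist. Finally, we show that the single rule
$\fh(X)\to X$ has an undecidable unification problem modulo a suitable regular
theory, although the rule is convergent and coherent modulo that theory and the
theory has a finitary nominal unification algorithm.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

This paper asks how far a termination criterion for narrowing can be carried
from rewriting modulo $\alpha$-equivalence to rewriting modulo equational
axioms.

Fern\'andez, Nantes-Sobrinho and Santaguida~\cite{FNS} solve equations in a
nominal theory $\T=\R\cup\E$ by narrowing with the rules $\R$ modulo the axioms
$\E$. In general their procedure does not terminate. For $\E=\emptyset$ they
obtain an algorithm when $\R$ is closed, convergent and satisfies
\emph{Hullot's criterion}~\cite{Hullot}: every basic narrowing derivation from a
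right-hand side of $\R$ is finite~\cite[Theorems~5 and~7]{FNS}. For
$\E\neq\emptyset$ they illustrate what goes wrong with the rules for exclusive
or,
\begin{equation}\label{eq:xor}
X+0\to X,\qquad X+X\to 0,\qquad X+(X+Y)\to Y,
\end{equation}
taken modulo associativity and commutativity ($\AC$). Here an innermost
derivation need not be basic, as Comon-Lundh and Delaune had
observed~\cite{CD}.

This example defeats a proof, but not its conclusion. Unification
modulo~\eqref{eq:xor} is decidable and finitary, and variant narrowing computes
the unifiers~\cite{CD,ESM}. One might therefore hope that a better strategy
gives an algorithm under Hullot's criterion. Such strategies usually need some
of the following five requirements, listed in~\cite[\S6.2]{FNS}:
\begin{enumerate}
\item the two sides of each axiom of $\E$ have the same variables (regularity);
\item there is an $\E$-unification algorithm;
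\item $\E$-unification is finitary;
\item $\R$ is $\E$-convergent;
\item $\to_{\R,\E}$ is $\E$-coherent.
\end{enumerate}
Requirements 2 and 3 are identified there as the present obstacles in the
nominal setting.

We show that Hullot's criterion and all five requirements together do not give
decidability. This is so even in the strongest case of the criterion, where no
basic narrowing step at all applies to a right-hand side.
\begin{itemize}
\item For $\E=\AC$, there is a convergent and coherent system of five instances
of the rules~\eqref{eq:xor} with an undecidable unification problem
(Theorem~\ref{thm:five}). With more instances, matching with a single unknown is
undecidable (Corollary~\ref{cor:matching}).
\item Within the family of systems used for this example, we isolate a feature
without which undecidability cannot occur for first-order problems
(Theorem~\ref{thm:separated}). In that family, the example has the fewest
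possible rules (Corollary~\ref{cor:sharp}).
\item The theory $\AC$ meets requirements 2 and 3 on first-order
problems~\cite{Fages}, and our reductions use only such problems. To meet the
requirements on all nominal problems, we construct a second theory $\E$. Modulo
this theory, the single rule $\fh(X)\to X$ already gives undecidability
(Theorem~\ref{thm:finitary}).
\end{itemize}
All our rules and axioms are first-order, hence closed. The undecidability
results hold whether unknowns range over nominal terms or over first-order
terms. As far as we know, they are new in both settings.

\subsection{The Construction at a Glance}

Write $2u$ for $u+u$. Modulo~\eqref{eq:xor}, every term solves $2Z\unif0$.
Suppose instead that only instances of a fixed term $t$, the \emph{guard}, are
allowed to cancel. For $Z$ in normal form and different from $0$, the same
equation now says that \emph{every} summand of $Z$ is an instance of $t$. An
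equation thus expresses a universal statement.

This alone does not relate the summands to one another. To relate them, take
\[
t=\fg\bigl(c,\ \fg(c',U)+U\bigr),
\]
where $c\Rightarrow c'$ is a transition of a machine, and let $Z$ have the form
$\fg(p,u)+u$. If $\fg(p,u)$ matches $t$, then $p$ has a successor $p'$ and
$u=\fg(p',u')+u'$. But then $\fg(p',u')$ is also a summand of $Z$, so the same
demand applies to it. The demand travels along a computation of unbounded
length. We let it stop at one final configuration $q$ by writing
\[
2\bigl(\fg(p,U)+U\bigr)\unif 2\fg(q,0).
\]
No rewrite step performs a transition. The rules only erase a computation that
the unifier supplies.

The variable $U$ occurs in $t$ as an argument of $+$ and in one other place. We
shall see that some repetition of this kind is necessary.

\subsection{Organisation of the paper}

We fix notation in \S\ref{sec:prelim}. In \S\ref{sec:guarded} we define guarded
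cancellation systems and determine when they are convergent. Undecidability
modulo $\AC$ is proved in \S\ref{sec:undec}, and the decidable case is treated
in \S\ref{sec:separated}. The second example is given in \S\ref{sec:finitary}.
Related work is discussed in \S\ref{sec:related}, and \S\ref{sec:conclusion}
concludes.

\section{Preliminaries}\label{sec:prelim}

We use the definitions of~\cite{FNS} and recall those that we need.

\subsection{Nominal Terms and Problems}

Nominal terms over a finite signature are given by
\[
u::=a\mid\pi\cdot X\mid[a]u\mid f(u_1,\dots,u_n),
\]
where $a$ is an atom, $\pi$ a finite permutation of atoms and $X$ a variable.
All our signatures contain a constant $0$. A term is \emph{ground} if it has no
variables. It is \emph{first-order} if it has no atoms, abstractions or
non-identity permutations. Its size $|u|$ is its number of nodes, where
$\pi\cdot X$ counts as one node. Freshness $a\#u$, $\alpha$-equivalence and
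equality $\approx_\E$ modulo $\alpha$ and $\E$ are judged in a freshness context
$\Delta$. We omit $\Delta$ when it is fixed and arbitrary.\footnote{An
equational step in~\cite{FNS} may add freshness assumptions on atoms that occur
in neither term. They play no role for first-order axioms.}

A \emph{problem} $\Pb$ is a finite set of equations $u\unif v$ and constraints
$a\#X$. A \emph{$\T$-solution} is a pair $(\Gamma,\theta)$ such that
$\Gamma\vdash u\theta\approx_\T v\theta$ and $\Gamma\vdash a\#X\theta$ for all of
them. A solvable problem has a ground solution, obtained by instantiating the
remaining variables with $0$. We write $(\Gamma,\theta)\leq(\Gamma',\theta')$ if
there is a $\delta$ with $\Gamma'\vdash\Gamma\delta$ and
$\Gamma'\vdash X\theta\delta\approx_\T X\theta'$ for every variable $X$ of $\Pb$.
A set of solutions is \emph{complete} if every solution is above one of its
members, and \emph{minimal} if distinct members are incomparable.

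A problem is \emph{flat} if each of its equations has one of the forms
\[
Z\unif a,\qquad Z\unif\pi\cdot X,\qquad Z\unif[a]X,\qquad
Z\unif f(X_1,\dots,X_n).
\]
Naming subterms by new variables makes a problem flat in polynomial time, and
preserves its solutions on the original variables.

\subsection{Rewriting Modulo a Theory}

Let $\T=\R\cup\E$. The relation $\to_{\R/\E}$ is
${\approx_\E}\circ{\to_\R}\circ{\approx_\E}$. The smaller relation $\to_{\R,\E}$
replaces a subterm that is $\E$-equal to $l\sigma$ by $r\sigma$, for a rule
$l\to r$. The system $\R$ is \emph{$\E$-convergent} if $\to_{\R/\E}$ terminates
and is confluent modulo $\E$. The relation $\to_{\R,\E}$ is
\emph{$\E$-coherent} if, whenever $u\approx_\E v$ and $u\to_{\R,\E}u'$, there are
derivations $u'\to^*_{\R,\E}u''$ and $v\to^+_{\R,\E}v''$ with
$u''\approx_\E v''$.

\begin{lemma}\label{lem:coherence}
Suppose that $\to_{\R/\E}$ terminates, that every $\R,\E$-irreducible term is
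$\R/\E$-irreducible, and that $\T$-equal irreducible terms are $\E$-equal. Then
$\R$ is $\E$-convergent, and $\to_{\R,\E}$ is $\E$-confluent and $\E$-coherent.
\end{lemma}
\begin{proof}
In each case, reduce the two terms to be joined to $\R,\E$-normal form. The
results are $\T$-equal, hence $\E$-equal. In the case of coherence, $v$ is
$\R/\E$-reducible, so its derivation has at least one step.
\end{proof}

Narrowing uses $\E$-unification in place of $\E$-matching. About \emph{basic}
narrowing we need only one fact: its first step takes place at a non-variable
position. Hullot's criterion therefore holds if no non-variable subterm of a
right-hand side $\E$-unifies with a renamed left-hand side.

\subsection{Transitions}\label{ssec:machine}

A \emph{transition} $c\Rightarrow c'$ is a pair of first-order terms without the
symbol $+$. Transitions are applied at the root only. Write $\bar n$ for the
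numeral $\fs^n(0)$. A two-counter machine has configurations
$\fk(\bar m,\bar n)$, with one symbol $\fk$ for each state. Its instructions are
transitions
\[
\fk(I,J)\Rightarrow\fk'(\fs(I),J),\quad
\fk(\fs(I),J)\Rightarrow\fk'(I,J),\quad
\fk(0,J)\Rightarrow\fk'(0,J),
\]
and likewise for the second counter. The two sides of each are linear and have
the same variables. Some two-counter machine has an undecidable halting
problem~\cite{Minsky}, and we may assume that it empties its counters before
halting. This gives a finite set $S_0$ of such transitions and a configuration
$q_0$ for which it is undecidable, given a configuration $p$, whether
$p\Rightarrow^*q_0$.

\section{Guarded Cancellation Modulo $\AC$}\label{sec:guarded}

In \S\S\ref{sec:guarded}--\ref{sec:separated}, the symbol $+$ is associative and
commutative, and $\sim$ abbreviates $\approx_\AC$. Function symbols other than
$+$ and $0$ are called \emph{free}. A \emph{sum} is a term with root $+$. The
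multiset of \emph{summands} of a term is defined by
$\sm(u+v)=\sm(u)\uplus\sm(v)$, and by $\sm(u)=\{u\}$ if $u$ is not a sum. Adding
up an empty multiset gives $0$.

We use the usual syntax-directed description of $\sim$ (see~\cite{ACformal}).
Two sums are equivalent iff their summands can be paired off into equivalent
terms, and all other constructors are compared by the rules of
$\alpha$-equivalence. In particular, $\sim$ preserves size and freshness and is
preserved by permutations.

\begin{definition}[Guarded cancellation]\label{def:guard}
A \emph{guard} is a first-order term whose root is a free symbol. For a finite
set $\G$ of guards, $\R_\G$ consists of the rule $X+0\to X$ and the rules
\[
t+t\to0,\qquad t+(t+Y)\to Y\qquad(t\in\G),
\]
where $Y$ does not occur in $t$. We write $\T$ for $\R_\G\cup\AC$. A term $u$ is
\emph{active} if $u\sim t\sigma$ for some $t\in\G$ and some $\sigma$. A term is
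\emph{reduced} if none of its subterms is a sum that has a summand $0$ or two
equivalent active summands.
\end{definition}

Every rule of $\R_\G$ is an instance of a rule in~\eqref{eq:xor}. Guards contain
no atoms, so being active is invariant under $\sim$ and under permutations. By
induction on size, so is being reduced. The reduced terms are exactly the
$\R_\G,\AC$-irreducible terms. By invariance under $\sim$, they are also exactly
the $\R_\G/\AC$-irreducible terms. Every rewrite step decreases size, so
$\to_{\R_\G/\AC}$ terminates.

We now describe normal forms directly. To form $u\oplus v$, take
$\sm(u)\uplus\sm(v)$, delete every $0$, reduce the multiplicity of each active
$\sim$-class modulo $2$, and add up what remains. Up to $\sim$, this operation is
well defined, associative and commutative. Let
\[
\nf(u+v)=\nf(u)\oplus\nf(v).
\]
On other terms, $\nf$ fixes $a$ and $\pi\cdot X$, and commutes with abstraction
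and with the function symbols other than $+$.

\begin{lemma}\label{lem:nf}
The map $\nf$ preserves freshness, commutes with permutations up to $\sim$, and
respects $\sim$. The term $\nf(u)$ is reduced, and $u$ rewrites to it modulo
$\AC$. If $u$ is reduced then $\nf(u)\sim u$, and otherwise $|\nf(u)|<|u|$.
\end{lemma}
\begin{proof}
The operation $\oplus$ only deletes summands, and does so by a test that is
invariant under permutations. This gives the first two claims by induction. That
$\nf$ respects $\sim$ follows by induction on size. For sums we use the
associativity and commutativity of $\oplus$, and for abstractions we use the
first two claims.

If $u$ and $v$ are reduced then so is $u\oplus v$, and the deletions that turn
$u+v$ into $u\oplus v$ are rewrite steps modulo $\AC$. By induction, $\nf(u)$ is
reduced and $u$ rewrites to it. This derivation is empty exactly when $u$ is
reduced.
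\end{proof}

Hence a solvable problem has a ground solution all of whose values are reduced.

\begin{definition}[Stability]
The set $\G$ is \emph{stable} if $\nf(t\sigma)$ is active for every $t\in\G$ and
every substitution $\sigma$, in every freshness context.
\end{definition}

\begin{proposition}\label{prop:convergent}
The system $\R_\G$ is closed, and no basic narrowing step applies to its
right-hand sides. It is $\AC$-convergent iff $\G$ is stable. In that case
$\to_{\R_\G,\AC}$ is $\AC$-confluent and $\AC$-coherent, and
\[
u\approx_\T v\quad\text{iff}\quad\nf(u)\sim\nf(v).
\]
\end{proposition}
\begin{proof}
The rules contain no atoms. Each right-hand side is a variable or $0$, and $0$
does not $\AC$-unify with a sum.

Let $\G$ be stable. We have $w\oplus0\sim w$ for reduced $w$, and $w\oplus w=0$
for active $w$. Hence $\nf(l\sigma)\sim\nf(r\sigma)$ for every rule $l\to r$.
Since $\nf$ is defined compositionally and respects $\sim$, it follows that
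$u\approx_\T v$ implies $\nf(u)\sim\nf(v)$. The converse holds by
Lemma~\ref{lem:nf}. In particular, $\T$-equal reduced terms are equivalent, and
Lemma~\ref{lem:coherence} applies.

Suppose instead that $w=\nf(t\sigma)$ is not active. Its root is free, so $w+w$
is reduced. Then $t\sigma+t\sigma$ has the inequivalent normal forms $0$ and
$w+w$.
\end{proof}

\section{Undecidability of $\R\cup\AC$-Unification}\label{sec:undec}

\subsection{Reachability as an Equation}

Let $S$ be a finite set of transitions and $\fg$ a binary free symbol. For
reduced ground terms, write $p\Rightarrow_S q$ if $p\sim c\sigma$ and
$q\sim c'\sigma$ for some transition $c\Rightarrow c'$ of $S$ and some $\sigma$.
Let $\Rightarrow^*_S$ be the least transitive relation containing $\sim$ and
$\Rightarrow_S$. The set $\G_S$ contains, for each transition, the two guards
\begin{equation}\label{eq:guards}
\fg\bigl(c,\ \fg(c',U)+U\bigr)\qquad\text{and}\qquad
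\fg\bigl(c,\ \fg(c',0)\bigr),
\end{equation}
where $U$ is a new variable.

\begin{lemma}\label{lem:stable}
The set $\G_S$ is stable.
\end{lemma}
\begin{proof}
Given $\sigma$, put $X\tau=\nf(X\sigma)$ for every $X$. If $w$ is a first-order
term without $+$, then $\nf(w\sigma)=w\tau$. This settles the second guard. For
the first guard $t$, put $u=U\tau$. Then
\[
\nf(t\sigma)=\fg\bigl(c\tau,\ \fg(c'\tau,u)\oplus u\bigr).
\]
If $u=0$, this is an instance of the second guard. Otherwise nothing is deleted,
because $u$ is reduced and $\fg(c'\tau,u)$ is larger than each of its summands.
In that case $\nf(t\sigma)\sim t\tau$.
\end{proof}

\begin{theorem}[Reachability]\label{thm:reach}
Let $\G=\G_S$, and let $p$ and $q$ be reduced ground terms. Then
$p\Rightarrow^*_Sq$ iff there is a ground term $u$ with
\begin{equation}\label{eq:reach}
2\bigl(\fg(p,u)+u\bigr)\approx_\T2\fg(q,0).
\end{equation}
\end{theorem}
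\begin{proof}
($\Rightarrow$) Let $p\sim p_n\Rightarrow_S\dots\Rightarrow_Sp_0\sim q$. Define
$u_0=0$ and $u_{i+1}=\fg(p_i,u_i)+u_i$. For $1\leq i\leq n$, the term
$\fg(p_i,u_i)$ is equivalent to an instance of the first guard of a transition,
so $2u_{i+1}\approx_\T2u_i$. Also $2u_1\approx_\T2\fg(q,0)$. Hence $u=u_n$
satisfies~\eqref{eq:reach}.

($\Leftarrow$) We may assume that $u$ is reduced, and we argue by induction on
$|u|$. Put $w=\fg(p,u)$. The term $\fg(q,0)$ is not active, because the second
argument of a guard has root $+$ or $\fg$. So the right side
of~\eqref{eq:reach} is reduced.

If $w$ is not active, then it survives as a summand of the normal form of the
left side. By Proposition~\ref{prop:convergent}, $w\sim\fg(q,0)$, and so
$p\sim q$.

If $w$ is active, there are a transition $c\Rightarrow c'$, a substitution
$\sigma$ and a term $u'$ such that $p\sim c\sigma$ and, with $p'=c'\sigma$,
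\[
u\sim\fg(p',u')+u'\qquad\text{or}\qquad u\sim\fg(p',u')\ \text{ and }\ u'=0.
\]
In both cases $p'$ and $u'$ are ground and reduced, since $u$ is. Moreover
$p\Rightarrow_Sp'$ and $|u'|<|u|$. As $2w\approx_\T0$, we obtain
\[
2\bigl(\fg(p',u')+u'\bigr)\approx_\T2u\approx_\T2(w+u)\approx_\T2\fg(q,0).
\]
The induction hypothesis gives $p'\Rightarrow^*_Sq$.
\end{proof}

Taking $S=S_0$ and $q=q_0$ from \S\ref{ssec:machine} gives a first consequence.

\begin{corollary}\label{cor:matching}
There is a stable set $\G$ for which it is undecidable whether a first-order
equation with one unknown and a ground right side has a $\T$-solution.
\end{corollary}

\subsection{An Example with Five Rules}

If problems may have several unknowns, a single transition is enough. Besides
$+$, $0$, $\fg$ and $\fs$, we use a constant $\fd$, a ternary symbol
$\tup{\cdot,\cdot,\cdot}$ and a binary list constructor ``$:$'', which
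associates to the right. The transition is
\[
\tup{A\cons L,\ \fs(A)\cons M,\ \fs(K)}\Rightarrow\tup{L,M,K}.
\]
Its guards are
\begin{align*}
t_1&=\fg\bigl(\tup{A\cons L,\ \fs(A)\cons M,\ \fs(K)},\
      \fg(\tup{L,M,K},U)+U\bigr),\\
t_0&=\fg\bigl(\tup{A\cons L,\ \fs(A)\cons M,\ \fs(K)},\
      \fg(\tup{L,M,K},0)\bigr).
\end{align*}

\begin{theorem}\label{thm:five}
The five rules
\[
X+0\to X,\qquad t_i+t_i\to0,\qquad t_i+(t_i+Y)\to Y\qquad(i=0,1)
\]
form a closed, $\AC$-convergent and $\AC$-coherent system $\R$ that satisfies
Hullot's criterion. Unifiability modulo $\R\cup\AC$ is undecidable, even for
first-order problems.
\end{theorem}
\begin{proof}
The first claim follows from Proposition~\ref{prop:convergent} and
Lemma~\ref{lem:stable}. For the second, we define addition and multiplication of
numerals by equations.

For terms $p$ and $q$ without $+$, let $p\rhd q$ denote the equation
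$2(\fg(p,U)+U)\unif2\fg(q,0)$, with a new variable $U$ each time. Each $\any$
below is also a new variable. It suffices to consider substitutions with reduced
ground values, and we identify equivalent values. Under such a substitution $p$
and $q$ are reduced. By Theorem~\ref{thm:reach}, the equation
$\tup{L,M,K}\rhd\tup{L',M',K'}$ holds for some value of $U$ iff there are
$n\geq0$ and terms $v_0,\dots,v_{n-1}$ with
\begin{equation}\label{eq:lists}
\begin{gathered}
L=v_0\cons\cdots\cons v_{n-1}\cons L',\qquad
M=\fs(v_0)\cons\cdots\cons\fs(v_{n-1})\cons M',\\
K=\fs^n(K').
\end{gathered}
\end{equation}

\emph{Numerals.} The equation $\tup{\any,\any,I}\rhd\tup{\any,\any,0}$ can be
satisfied iff $I$ is a numeral. From now on let $I=\bar\imath$, $J=\bar\jmath$
and $K=\bar k$.

\emph{Addition.} Consider the equations
\[
\tup{L,\any,I}\rhd\tup{0,\any,0},\qquad
\tup{L,\any,K}\rhd\tup{0,\any,J}.
\]
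The first says that $L$ is a list of length $i$ ending in $0$. The second then
says that $K=\fs^i(J)$. So they can be satisfied iff $k=i+j$.

\emph{Multiplication.} Put $e=i+2$ and consider
\[
\tup{\fd\cons L,\ L,\ I}\rhd\tup{\any,\ M,\ 0},\qquad
\tup{0\cons\fd\cons L,\ M,\ K}\rhd\tup{J\cons\any,\ \any,\ 0}.
\]
By~\eqref{eq:lists}, the first equation says exactly that
$L=\fs(\fd)\cons\cdots\cons\fs^i(\fd)\cons M$. Let $w_0,w_1,\dots$ be the entries
of the list $0\cons\fd\cons L$. Then $w_0=0$, we have $w_r=\fs^{r-1}(\fd)$ for
$0<r<e$, and the entries of $M$ are $w_e,w_{e+1},\dots$. The second equation says
that
\[
w_{r+e}=\fs(w_r)\quad(0\leq r<k)\qquad\text{and}\qquad w_k=\bar\jmath.
\]
The recurrence can always be met, by using it to define a list $M$ of length
$k$. It forces
\[
w_k=\fs^{\lfloor k/e\rfloor}(w_{k\bmod e}).
\]
Among $w_0,\dots,w_{e-1}$, only $w_0$ is a numeral. So the two equations can be
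satisfied iff $k=j(i+2)$.

Finally, $m=ij$ iff $m+j+j=j(i+2)$. Every polynomial equation over $\mathbb N$
therefore translates effectively into a first-order problem that is solvable iff
the equation is. Solvability of polynomial equations is
undecidable~\cite{Matiyasevich}.
\end{proof}

The solutions constructed in this proof are first-order terms, so the result
also holds for ordinary first-order unification. The theory itself is that of
commutative monoids with the one further identity $t_1+t_1\approx0$.

\section{Refinement: Separated Guards}\label{sec:separated}

We now show that the repetition of $U$ in~\eqref{eq:guards} is essential.

\begin{definition}[Separated guard]
A \emph{summand variable} of a guard $t$ is a variable that occurs in $t$ as an
argument of $+$. The guard is \emph{separated} if each of its summand variables
occurs only once in it.
\end{definition}

Other variables may be repeated, also inside sums. For example,
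$\fg(X,\fs(X)+W)$ is separated.

\subsection{A Bound on the Number of Cancellations}

Let $\ACU$ be $\AC$ together with $X+0\approx X$. If $x,y,z$ are reduced and
$z\approx_\T x+y$, then $z\sim x\oplus y$, provided $\G$ is stable. Therefore
\begin{equation}\label{eq:cancel}
x+y\approx_\ACU z+2w_1+\dots+2w_k,
\end{equation}
where $w_1,\dots,w_k$ are the active summands common to $x$ and $y$. They are
pairwise inequivalent. We show that some solution has a bounded $k$ in all its
equations.

\begin{lemma}\label{lem:bound}
Let $\G$ be a stable set of separated guards, each of size at most $b$, where
$b\geq1$. Let $\Pb$ be a solvable flat problem with $n$ variables that mentions
$m$ atoms. Then $\Pb$ has a ground solution $\theta$ such that each $X\theta$ is
reduced and has at most $nb\cdot m!$ active summands.
\end{lemma}
\begin{proof}
Let $A$ be the set of atoms mentioned in $\Pb$, including those moved by its
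permutations. Replacing the free occurrences of an atom outside $A$ by $0$
preserves $\approx_\T$ on ground terms, since the axioms are first-order. It also
preserves freshness, and commutes with the operations that occur in $\Pb$. So
$\Pb$ has a ground solution whose values are reduced and have all their free
atoms in $A$. Choose such a solution $\theta$ with $\sum_X|X\theta|$ minimal.

Call a term \emph{short} if it has at most $b$ summands, and \emph{long}
otherwise. Call a ground term \emph{protected} if it is equivalent to
$\pi\cdot v$ for some permutation $\pi$ and some summand $v$ of a short value
$X\theta$. Call it \emph{idle} if it is active and not protected. All these
properties are invariant under $\sim$ and under permutations. We shall show that
no value $X\theta$ has an idle summand.

Define a map $\varphi$ on reduced ground terms by recursion. It fixes atoms, and
commutes with abstraction and with the function symbols other than $+$. On a sum
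$u$, it first deletes the idle summands if $u$ is long, and then adds up the
images of the remaining summands. By induction on size, $\varphi$ creates no free
atoms, commutes with permutations and respects $\sim$. It never increases size,
and it strictly decreases the size of a long sum with an idle summand. A short
value has no idle summand, so for every variable $X$ of $\Pb$,
\begin{equation}\label{eq:phi}
\varphi(X\theta)\ \approx_\ACU
\sum_{v\in\sm(X\theta),\ v\text{ not idle}}\varphi(v).
\end{equation}

\smallskip\noindent
\emph{Claim.} If $w$ is ground, reduced and active, then
$2\varphi(w)\approx_\T0$.

\smallskip
We use induction on $|w|$. Let $w\sim t\sigma$ with $t\in\G$. Then $t\sigma$ and
all its subterms are ground and reduced. It suffices to find $\tau$ with
$\varphi(t\sigma)\approx_\T t\tau$. Put $X\tau=\varphi(X\sigma)$ for each
variable $X$ of $t$ that is not a summand variable. Regard each maximal sum in
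$t$ as a single node. Working upwards, we define $\tau$ on the summand variables
and prove
\[
\varphi(v\sigma)\approx_\T v\tau
\]
for every node $v$ of $t$ other than a summand variable. For the remaining
variables this holds by definition. If the root of $v$ is a function symbol other
than $+$, it follows from the same statement for the arguments. None of these is
a summand variable, because $t$ is separated.

Let $v$ be a sum, with non-variable summands $v_1,\dots,v_r$ and variable
summands $W_1,\dots,W_l$. The summands of $v\sigma$ are the terms $v_i\sigma$ and
the summands of the terms $W_j\sigma$. If $l=0$, then $v\sigma$ is short and
nothing is deleted, so
$\varphi(v\sigma)\sim\sum_i\varphi(v_i\sigma)\approx_\T v\tau$. If $l>0$, let $D$
be the set of those $i$ for which $v_i\sigma$ is deleted. Then
\[
\varphi(v\sigma)\approx_\ACU y+\sum_{i\notin D}\varphi(v_i\sigma),
\]
where $y$ is the contribution of the terms $W_j\sigma$. Put
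\[
W_1\tau=y+\sum_{i\in D}\varphi(v_i\sigma),\qquad W_j\tau=0\quad(j>1).
\]
These choices conflict with no others, because the $W_j$ are distinct and occur
nowhere else in $t$. They give
\[
v\tau\approx_\T\varphi(v\sigma)+\sum_{i\in D}2\varphi(v_i\sigma).
\]
For $i\in D$, the term $v_i\sigma$ is active and smaller than $w$. So the last
sum vanishes by the induction hypothesis on $|w|$. This proves the claim.

\smallskip
Next we show that $X\mapsto\varphi(X\theta)$ solves $\Pb$. Freshness constraints
are preserved. In an equation without $+$, both sides are reduced under $\theta$.
They are therefore equivalent, and they remain so under $\varphi$, which commutes
with the constructor involved. For an equation $Z\unif X+Y$,
take~\eqref{eq:cancel} with $x=X\theta$, $y=Y\theta$ and $z=Z\theta$. Its two
sides have the same non-zero summands, up to $\sim$. Delete the idle ones on both
sides and apply $\varphi$ to the others. By~\eqref{eq:phi} and the claim,
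\[
\varphi(X\theta)+\varphi(Y\theta)\ \approx_\ACU\
\varphi(Z\theta)+\sum_{w_i\text{ not idle}}2\varphi(w_i)\ \approx_\T\
\varphi(Z\theta).
\]

Thus $X\mapsto\nf(\varphi(X\theta))$ is again a solution with reduced ground
values and free atoms in $A$. If some $X\theta$ had an idle summand, it would be
long, and the new solution would be strictly smaller. Hence every active summand
of every $X\theta$ is protected.

The short values have at most $nb$ summands in total. For each such summand $v$,
the $\sim$-class of $\pi\cdot v$ depends only on the restriction of $\pi$ to the
free atoms of $v$. If the free atoms of $\pi\cdot v$ lie in $A$, this restriction
is an injection from a subset of $A$ into $A$, so there are at most $m!$ choices
for it. The active summands of a reduced term are pairwise inequivalent, and the
bound follows.
\end{proof}

\begin{theorem}\label{thm:separated}
Fix a stable set $\G$ of separated guards. From a nominal problem $\Pb$ one can
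compute finitely many problems such that $\Pb$ has a $\T$-solution iff one of
them has an $\AC$-solution. For first-order problems, $\T$-unifiability is in NP.
It is NP-complete if the signature has a free constant that is not a guard.
\end{theorem}
\begin{proof}
Flatten $\Pb$, and let $n$, $m$ and $b$ be as in Lemma~\ref{lem:bound}. In all
possible ways, replace each equation $Z\unif X+Y$ by an equation
\[
X+Y\unif Z+2t^{(1)}+\dots+2t^{(k)},\qquad0\leq k\leq nb\cdot m!,
\]
where the $t^{(i)}$ are copies of guards with new variables. An $\ACU$-solution
of a resulting problem is a $\T$-solution of $\Pb$. Conversely,
by~\eqref{eq:cancel}, the solution given by Lemma~\ref{lem:bound} extends to an
$\ACU$-solution of one of the resulting problems.

To pass from $\ACU$ to $\AC$, choose the variables that are to equal $0$, replace
them by $0$, and simplify with $X+0\to X$ modulo $\AC$. This is sound. It is
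complete because $\approx_\ACU$ and $\sim$ agree on terms in which $0$ is never
an argument of $+$.

If $\Pb$ is first-order then $m=0$, so all the choices can be guessed in
polynomial time. The resulting problem is first-order. If it has a ground nominal
solution then it has a first-order one: replace all maximal abstractions, and
then all atoms, by $0$. First-order $\AC$-unifiability with free symbols is in
NP~\cite{KN}.

For hardness, let $\fd$ be a free constant that is not a guard. The multiplicity
of $\fd$ in $\sm(\nf(u))$ is additive in $u$. So a set of equations of the form
$X+Y+Z\unif\fd$ is solvable iff the corresponding instance of positive
one-in-three satisfiability is. The latter problem is
NP-complete~\cite{Schaefer}.
\end{proof}

The system of Theorem~\ref{thm:five} has five rules. Its guards contain one
occurrence of $+$ in total, and each variable occurs at most twice in each guard.
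None of these three numbers can be lowered.

\begin{corollary}\label{cor:sharp}
Let $\R_\G$ be $\AC$-convergent. Suppose that it has fewer than five rules, or
that no guard contains $+$, or that every guard is linear. Then
$\T$-unifiability of first-order problems is in NP.
\end{corollary}
\begin{proof}
The set $\G$ is stable, so it suffices to show that its guards are separated.
This is clear in the last two cases. In the first case, $\G$ is empty or is a
singleton $\{t\}$. Let $\sigma$ map every variable of $t$ to $0$. If $t$ had a
summand variable, then $t\sigma$ would not be reduced, and so
$|\nf(t\sigma)|<|t\sigma|=|t|$. A term smaller than $t$ is not active, which
contradicts stability.
\end{proof}

\subsection{Example: No Minimal Complete Set of Unifiers}

For $\E=\emptyset$, Hullot's criterion also gives finite complete sets of
unifiers. Modulo $\AC$ this fails even in the decidable case.

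\begin{proposition}\label{prop:nullary}
The set $\G=\{\fs(X)\}$ is stable and its guard is separated. The problem
$2Z\unif0$ has no minimal complete set of $\T$-solutions, and hence no finite
complete set.
\end{proposition}
\begin{proof}
Stability holds because $\nf(\fs(u))=\fs(\nf(u))$. A pair $\mu=(\Gamma,\theta)$
is a solution iff $\nf(Z\theta)$, computed in $\Gamma$, has the form
$\fs(u_1)+\dots+\fs(u_n)$ with $n\geq0$. Write $n(\mu)$ for this number.
Instantiation can only cancel such summands, so $\mu'\leq\mu$ implies
$n(\mu')\geq n(\mu)$.

Let $\mu$ belong to a complete set, and put $n=n(\mu)$. The solution
\[
\nu=\bigl(\emptyset,\ [Z\mapsto\fs(X_1)+\dots+\fs(X_{n+2})]\bigr)
\]
satisfies $\nu\leq\mu$: map $X_i$ to $u_i$ for $i\leq n$, and map the last two
variables to $0$. The complete set contains some $\mu'\leq\nu$. Then
$\mu'\leq\mu$, and $\mu'\neq\mu$ because $n(\mu')\geq n+2$. A complete set is
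non-empty, so it cannot be minimal.
\end{proof}

\section{Undecidability Modulo a Finitary Nominal Theory}\label{sec:finitary}

Nominal unification with a commutative symbol is not finitary when solutions are
pairs $(\Gamma,\theta)$~\cite[Example~8]{FNS}. So Theorem~\ref{thm:five} leaves
open whether Hullot's criterion suffices once requirements 2 and 3 hold for all
nominal problems. We show that it does not.

Let $c_i\Rightarrow c'_i$, for $1\leq i\leq k$, be the transitions of the machine
$S_0$ of \S\ref{ssec:machine}. Take a new ternary symbol $\ff$, new unary symbols
$\fh$, $\fr_i$ and $\fr'_i$, and new variables $X$ and $Y$. Define
\[
l_i=\ff(\fr_i(X),\,Y,\,c_i),\qquad l'_i=\ff(X,\,\fr'_i(Y),\,c'_i),
\]
\[
\E=\{\,l_i\approx\fh(l'_i)\mid1\leq i\leq k\,\},\qquad\R=\{\,\fh(X)\to X\,\}.
\]
The first argument of $\ff$ lists the transitions still to be made, and the
second records those already made. Modulo $\E$, each transition leaves one $\fh$
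behind. The rule erases this count.

\begin{theorem}\label{thm:finitary}
For this $\E$ and this $\R$ the following hold.
\begin{enumerate}
\item The theory $\E$ is regular, and a finite complete set of $\E$-solutions can
be computed for every nominal problem.
\item The system $\R$ is closed and $\E$-convergent and satisfies Hullot's
criterion. The relation $\to_{\R,\E}$ is $\E$-confluent and $\E$-coherent.
\item Unifiability modulo $\T=\R\cup\E$ is undecidable, even for first-order
problems.
\end{enumerate}
\end{theorem}
\begin{proof}
The terms $l_i$ and $l'_i$ are linear and have the same variables, so $\E$ is
regular. Consider the systems
\[
\R_1=\{\fh(l'_i)\to l_i\mid i\leq k\},\qquad
\R_2=\R\cup\{l_i\to l'_i\mid i\leq k\},
\]
which present $\E$ and $\T$ respectively. Let the \emph{weight} of a term be its
total number of occurrences of $\fh,\fr_1,\dots,\fr_k$. An $\R_1$-step decreases
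the number of occurrences of $\fh$, and an $\R_2$-step decreases the weight, so
both systems terminate. In each system the rules are linear, erase no variable
and do not overlap. Hence two distinct steps from a term can be joined by one
step on each side. The rules are also first-order, so $\alpha$-equivalent terms
have redexes at the same positions, with $\alpha$-equivalent results. It follows
that two terms are $\E$-equal iff their $\R_1$-normal forms are
$\alpha$-equivalent, and likewise for $\T$ and $\R_2$.

(1) Flatten the problem. For each equation $Z\unif\fh(W)$, either keep it or
replace it by the two equations $W\unif l'_i$ and $Z\unif l_i$, for some $i$,
using a copy of the pair $(l'_i,l_i)$ with new variables. Solve each of the
finitely many resulting problems modulo $\alpha$ alone. Every solvable one has a
computable most general solution~\cite{UPG}, and this is an $\E$-solution of the
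given problem.

For completeness, let $(\Gamma,\theta)$ be an $\E$-solution of the flat problem.
We may assume that its values are $\R_1$-normal. In an equation without $\fh$,
both sides are then normal, so the equation holds modulo $\alpha$. The same is
true of $Z\unif\fh(W)$ if $\fh(W\theta)$ is normal. Otherwise
$W\theta=l'_i\sigma$ for some $i$ and some $\sigma$ with normal values. Then
$l_i\sigma$ is normal, because $\fh$ does not occur in $l_i$, and so
$Z\theta\approx_\alpha l_i\sigma$. Thus $(\Gamma,\theta)$ extends to a solution
modulo $\alpha$ of one of the resulting problems.

(2) The rule has no atoms and its right-hand side is a variable. The weight is
invariant under $\approx_\E$ and is decreased by $\R$, so $\to_{\R/\E}$
terminates. Every instance of $l_i$ is $\E$-equal to an instance of $\fh(X)$.
Hence an $\R,\E$-irreducible term is $\R_2$-normal. An $\R_2$-normal term
contains no instance of either side of an axiom. Its $\E$-class is therefore its
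$\alpha$-class, and it is $\R/\E$-irreducible. Finally, $\T$-equal $\R_2$-normal
terms are $\alpha$-equivalent. Now Lemma~\ref{lem:coherence} applies.

(3) For a configuration $p$, consider the equation
\[
\ff(X,0,p)\unif\ff(0,Y,q_0).
\]
A run from $p$ to $q_0$ that uses the transitions $i_1,\dots,i_n$ gives the
solution
\[
X\mapsto\fr_{i_1}(\cdots\fr_{i_n}(0)),\qquad
Y\mapsto\fr'_{i_n}(\cdots\fr'_{i_1}(0)).
\]
Conversely, take a ground solution with $\R_2$-normal values. The right side is
then normal, so the left side $\R_2$-rewrites to it, up to $\alpha$. The
arguments of $\ff$ on the left are normal, and they remain normal after a step at
the root. Hence every step takes place at the root and applies a transition to
the third argument. So $p\Rightarrow^*q_0$.
\end{proof}

The system $\R_1$ also satisfies Hullot's criterion, since $\fh$ does not occur
in its right-hand sides. Thus the hypotheses of~\cite[Theorem~7]{FNS} hold for a
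presentation of $\E$ alone and for $\R$ alone, and yet the two algorithms cannot
be combined.

\section{Related Work}\label{sec:related}

Hullot~\cite{Hullot} introduced basic narrowing and its termination criterion.
Both were carried to nominal terms in~\cite{AFN} and to closed narrowing
in~\cite{FNS}. The closest earlier negative results concern the strategy.
Comon-Lundh and Delaune~\cite{CD} showed that the completeness argument for basic
narrowing fails modulo $\AC$, and Escobar, Sasse and Meseguer~\cite{ESM} studied
its shortcomings modulo axioms. Our results concern the unification problem, so
they apply to every strategy.

The known positive results assume more than Hullot's criterion. Viola~\cite{Viola}
assumes a bound on the length of narrowing derivations. Folding variant narrowing
terminates under the finite variant property~\cite{CD,ESM}. Kim, Lynch and
Narendran~\cite{KLN} recover completeness of basic narrowing modulo axioms by
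saturating the rules, and obtain a decision procedure when a suitable saturation
is finite. Theorems~\ref{thm:five} and~\ref{thm:finitary} show that some extra
hypothesis is needed even when every right-hand side is a variable or a constant.

Undecidable theories containing $\AC$ are well known. One is $\AC$ with a
homomorphism~\cite{Narendran}, whose rule $h(X+Y)\to h(X)+h(Y)$ violates Hullot's
criterion. Guarded cancellation lies between two decidable cases. Without guards
it is exclusive or, for which unification with free symbols is
NP-complete~\cite{GNW}. With ground guards it is close to the ground $\AC$
theories of Narendran and Rusinowitch~\cite{NR}.

Several ingredients of our proofs have precedents. Storing a computation in a
term and checking its parts with a universal quantifier is a standard route to
undecidability for term algebras modulo $\AC$~\cite{Treinen,Marcinkowski}. In
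Theorem~\ref{thm:reach}, one equation does the work of that quantifier. The use
of a single transition on lists that share a tail is inspired by work on programs
with one binary Horn clause~\cite{DLPRW}. Recording a history to make a machine
reversible, as in \S\ref{sec:finitary}, goes back to Bennett~\cite{Bennett}, and
the unification algorithm there is an instance of the variant method~\cite{CD}.
Shrinking a minimal solution by deleting summands is familiar from protocol
analysis with exclusive or~\cite{CKRT}. The additional difficulty in
Lemma~\ref{lem:bound} is that a deletion inside a term must not stop that term
from cancelling.

\section{Conclusion and Future work}\label{sec:conclusion}

The algorithm of~\cite{FNS} for $\E=\emptyset$ has no counterpart for
$\E=\AC$ under convergence, coherence and Hullot's criterion. Nor does it have
one for all regular theories with a finitary nominal unification algorithm. For
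convergent guarded cancellation, undecidability of first-order problems requires
a guard that repeats a summand variable, and one such repetition can be enough.

Theorem~\ref{thm:separated} covers only the cancellation of two equal summands.
We do not know whether a similar condition gives decidability for all
$\AC$-convergent and coherent systems whose right-hand sides are variables or
irreducible constants.

\end{document}
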